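# Heterogeneous Resampling Lets Tri-factor Contrastive Learning Disentangle Weakly Dependent Discrete Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Tri-factor contrastive learning (triCL) makes individual features identifiable, but an identifiable feature need not have a meaning. With $n$ latent factors, consecutive feature importances are typically $O(1/n)$ apart, so even slight dependence can spread each feature over all factors. We prove that heterogeneous augmentations prevent this. We consider finite-valued factors that form a bounded-degree Markov random field with dependence strength $\varepsilon$, observed through any injective map. Augmentations resample the factors at independent random rates with bounded densities. For $\varepsilon$ below a constant independent of $n$, population minimizers of triCL with an unrestricted, sufficiently wide encoder recover individual factors with expected squared error $O(\varepsilon)$. With high probability, all features above a fixed importance level are also exponentially localized. The order $\varepsilon$ is optimal. With nearly equal rates, triCL can be identifiable while every feature has correlation $O(n^{-1/2})$ with every factor. The proof establishes localization at bounded energy for Glauber dynamics with random rates on arbitrary bounded-degree graphs.

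## 1 Introduction

Contrastive learning determines its features only up to a change of basis [2, 5]. Zhang, Wang and Wang [1] remove this freedom with a learnable diagonal importance matrix and a decorrelation penalty. Their method, triCL, learns the individual eigenfunctions of the augmentation graph. Their motivation is interpretability, and they observe that important coordinates respond to semantically coherent images. Their theorems, however, concern uniqueness and linear probing. They leave open why a single coordinate should correspond to a single property of the data.

For exactly independent latent factors there is a classical explanation: eigenfunctions are products of functions of single factors [7]. Real factors are dependent [14], and the explanation looks fragile. Perturbation bounds control an eigenfunction only when the perturbation is smaller than its eigengap. With $n$ factors the typical gap is $O(1/n)$, and it is much smaller where products of factors interleave with single factors. Meanwhile, a fixed amount of dependence per factor can make the joint law nearly singular to the product of its marginals.

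In this paper, we show that the correspondence between features and factors survives a constant amount of local dependence, however many factors there are. The mechanism is Anderson localization [15]. When augmentations affect different factors at unrelated rates, two factors with almost equal importance are usually far apart in the dependence graph. Their effective coupling is then even smaller than their gap.

All results concern population minimizers over unrestricted encoders, in the discrete resampling model of Section 3. Our contributions are as follows.

- We prove that triCL assigns dedicated features to single factors, and to products of boundedly many factors, with expected squared error $O(\varepsilon)$. Neither the constant nor the admissible dependence $\varepsilon$ depends on $n$. The error is measured uniformly over inputs, and no eigengap is assumed.
- We prove that, with high probability, every feature above a fixed importance level is exponentially localized around boundedly many factors. The admissible $\varepsilon$ depends on that level.
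- We show that the order $\varepsilon$ is optimal, and that identifiable features can be completely entangled when the rates are nearly equal.

## 2 Related Work

**Identifiable and Ordered Representations.** Linear identifiability is studied in [5] and made quantitative in [6]. Building on the spectral view of [2], triCL [1] and later methods [3, 4] extract ordered eigenfunctions. These results identify a feature as an eigenfunction without determining which latent factors it involves. Our theorems are about the eigenfunctions, so they apply to any method that computes them exactly.

**Recovery of Latent Factors.** Sprekeler et al. [7] derive the product structure of slow features for independent sources. Nonlinear ICA from temporal structure also assumes independent components [8, 9, 10]. Locatello et al. [13] use pairs in which some independent factors are resampled. Klindt et al. [11] recover Gaussian latents with isotropic transitions up to a rotation. Matthes et al. [12] allow dependent factors when the conditional law has a prescribed distance form that the loss matches. We study the unmodified triCL loss, which is given no information about the dependence.

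**Localization.** We use the fractional moment method of Aizenman and Molchanov [16]. Localization is known for a fixed number of interacting particles on $\mathbb Z^d$ [17, 18]. Elgart and Klein [19] prove it in fixed energy intervals for the random XXZ chain, which is one-dimensional and conserves particle number. We take the splitting into clusters from [17, 18] and the induction on energy from [19]. Our averaging arguments follow [20, 21], and our oscillation estimates extend a standard technique for particle systems [28].

For Glauber dynamics, Minlos [22] constructs invariant subspaces at high temperature, and Albeverio et al. [23] analyze the disordered Ising chain. Our operator conserves no particle number, and our graph may have exponential growth. We know of no earlier localization theorem covering this setting.

## 3 Preliminary

**Latent Factors.** A sample is $x=g(z)$, where $z\in[q]^n$ has law $\mu$ and $g$ is an unknown injective map. We identify functions of $x$ with functions of $z$. Inner products and norms are those of $L^2(\mu)$, and $\pi_i$ is the law of $z_i$.

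**Assumption 3.1 (Weak local dependence).** The law $\mu$ has full support, and $\pi_i(y)\ge p>0$ for all $i,y$. There is a connected graph on $[n]$, of maximum degree at most $\Delta$, such that $\mu(z_i=y\mid z_{-i})$ depends only on the neighbors of $i$ and
$$|\mu(z_i=y\mid z_{-i})-\pi_i(y)|\le\varepsilon .$$

We write $d$ for the graph distance. Connectedness can always be arranged by adding edges and increasing $\Delta$ by two.

**Augmentation Graph.** An augmentation runs Glauber dynamics for time $1/2$: at rate $\omega_i$, factor $i$ is redrawn from $\mu(\cdot\mid z_{-i})$. This preserves $\mu$. Two independent augmentations of one sample form a positive pair. By reversibility, the normalized adjacency operator of the augmentation graph is $e^{-H}$, where
$$H=\sum_{i}\omega_iQ_i,\qquad Q_if=f-\mu(f\mid z_{-i}).$$

**Assumption 3.2 (Heterogeneous rates).** The rates $\omega_i$ are independent, with densities bounded by $\rho$ and supported in $[a,b]$, where $0<a<b$.

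The rates are drawn once, before training. The symbol $\mathbb E$ always denotes expectation over the rates, and $\omega(A)=\sum_{i\in A}\omega_i$.

**Tri-factor Contrastive Learning.** For $f=(f_1,\dots,f_k)$ and $S=\operatorname{diag}(s_1,\dots,s_k)$ with $s_1\ge\dots\ge s_k\ge0$, the loss of [1] is
$$-2\,\mathrm E_{x,x^+}\,f(x)^\top Sf(x^+)+\mathrm E_{x,x^-}\big(f(x)^\top Sf(x^-)\big)^2+\|\mathrm E_xf(x)f(x)^\top-I\|^2,$$
where $x^-$ is independent of $x$. Up to a constant, the first two terms equal $\|e^{-H}-\sum_ms_mf_m\otimes f_m\|_{\rm HS}^2$.

Let $k\le q^n$. As in [1], the Eckart–Young theorem shows that every global minimizer consists of orthonormal eigenfunctions,
$$Hf_m=\lambda_mf_m,\qquad s_m=e^{-\lambda_m},$$
for the $k$ smallest eigenvalues. The first feature is constant. From now on $(f,S)$ is any global minimizer, chosen measurably in $\omega$.

## 4 Feature Disentanglement with Tri-factor Contrastive Learning

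In Section 4.1, we describe the features of independent factors. In Section 4.2, we show that this description persists under dependence.

### 4.1 Features of Independent Factors

For $A\subseteq[n]$, let $\mathcal H_A$ be the span of the products $\prod_{i\in A}\varphi_i(z_i)$ with $\pi_i(\varphi_i)=0$. It has dimension $(q-1)^{|A|}$. In particular, $\mathcal H_{\{i\}}$ consists of the centered functions of factor $i$. When $\varepsilon=0$, the operator $H$ acts on $\mathcal H_A$ as the scalar $\omega(A)$, so almost surely every feature lies in a single $\mathcal H_A$.

We measure the departure from this ideal by
$$e_A(f)=\min\Big\{1,\ \inf_{\varphi\in\mathcal H_A}\|f-\varphi\|_\infty\Big\}.$$
The supremum norm covers every combination of factors, including very rare ones. We also put
$$K_N=\sum_{t=0}^N\binom nt(q-1)^t .$$

### 4.2 Features of Dependent Factors

**Theorem 4.1.** Fix an integer $r\ge1$ and let $N=\lfloor rb/a\rfloor$. There are $\varepsilon_0,C>0$, depending only on $q,p,\Delta,a,b,\rho,r$, with the following property. Suppose Assumptions 3.1 and 3.2 hold, $\varepsilon\le\varepsilon_0$, and $K_N\le k\le q^n$. Then for every $A$ with $1\le|A|\le r$ and every unit vector $\chi\in\mathcal H_A$,
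$$\mathbb E\sum_{m\le k}\langle\chi,f_m\rangle^2\,e_A(f_m)^2\le C\varepsilon. \tag{1}$$
Moreover, for all rates in $[a,b]$,
$$\sum_{m\le k}\langle\chi,f_m\rangle^2\ge1-C\varepsilon^2,\qquad \sum_{m\le k}\langle\chi,f_m\rangle^2\big(s_m-e^{-\omega(A)}\big)^2\le C\varepsilon^2. \tag{2}$$

The bounds in (2) say that $\chi$ is carried by features of about the expected importance. They still allow $\chi$ to be spread over a number of features that grows with $n$. The main statement is (1): the features that carry $\chi$ contain almost nothing outside $\mathcal H_A$.

**Corollary 4.2.** Under the hypotheses of Theorem 4.1, let $0<\tau\le1/4$.

1. For each $A$ with $1\le|A|\le r$, with probability at least $1-C\varepsilon/\tau^2$, at least $\dim\mathcal H_A$ features satisfy $e_A(f_m)\le\tau$.
2. If $q=2$, every factor $i$ satisfies $\mathbb E\max_{2\le m\le k}\operatorname{corr}(f_m,z_i)^2\ge1-C\varepsilon$.
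3. If $b<2a$ and $r=1$, one may take $k=1+n(q-1)$. The expected fraction of nonconstant features that are not uniformly within $\tau$ of a function of one factor is then at most $C\varepsilon/\tau^2$.

The proof, given in Appendix A, has three main steps. A maximum principle reduces control of a solution of $(H-\zeta)\psi=\alpha$ to averaged mixed differences of bounded order. Marginalizing out a set of factors removes their rates from the problem, which lets us average over those rates. Finally, a mixed difference over distant factors splits into two clusters. Each cluster uses at least $a/2$ of the available energy, so we can induct on $\operatorname{Re}\zeta$.

## 5 Further Theoretical Properties of Tri-factor Contrastive Learning

In Section 5.1, we describe all important features simultaneously. In Section 5.2, we show that Theorem 4.1 is sharp in two respects.

### 5.1 Localization of All Important Features

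Theorem 4.1 allows exceptional features, for example when two neighbors have nearly equal rates. These features are still localized. Let $\delta_i(f)$ be the largest change in $f$ that can be caused by changing $z_i$ alone.

**Theorem 5.1.** Fix $0<s\le e^{-a}$ and let $N=\lfloor a^{-1}\log(1/s)\rfloor$. There are $\varepsilon_0,c,C>0$, depending only on $q,p,\Delta,a,b,\rho,s$, with the following property. Suppose Assumptions 3.1 and 3.2 hold, $\varepsilon\le\varepsilon_0$, and $0<\tau<1$. With probability at least $1-\tau$, every nonconstant feature with $s_m\ge s$ has a set $A_m$ of at most $N$ factors such that
$$\delta_i(f_m)\le C\tau^{-1/2}n^{3N/2}\,\varepsilon^{c\,d(i,A_m)}\qquad\text{for all }i.$$

For example, on a grid of fixed dimension, with probability at least $1-1/n$, each such feature is uniformly within $1/n$ of a function of polylogarithmically many factors.

### 5.2 Optimality and the Role of Heterogeneity

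**Theorem 5.2.** Let $q=2$ and let $\varepsilon>0$ be sufficiently small.

1. There is a model satisfying Assumption 3.1 such that, for independent uniform rates on $[a,b]$,
$$\mathbb E\max_{m\ge2}\operatorname{corr}(f_m,z_1)^2\le1-c\varepsilon,$$
where $c>0$ depends only on $a,b$.
2. For every $n\ge3$, there are a model satisfying Assumption 3.1 with $\Delta=2$ and $p=1/2$, and a nonempty open set of nearly equal rates, with the following property. The triCL minimizer with $k=n+1$ is unique up to signs, yet $\operatorname{corr}(f_m,z_i)^2\le5/n$ for all $m\ge2$ and all $i$.

Thus the identifiability proved in [1] does not by itself give disentanglement, even under arbitrarily weak dependence.

## 6 Conclusion

For weakly and locally dependent discrete factors, random resampling rates make individual triCL features track individual factors. The error has the optimal order and does not grow with the number of factors. This gives a mechanism by which identifiable features become interpretable far beyond the range of eigengap perturbation bounds. The analysis does not cover finite samples, restricted networks, continuous factors or strong dependence.

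## References

[1] Q. Zhang, Y. Wang, Y. Wang. Identifiable contrastive learning with automatic feature importance discovery. NeurIPS, 2023.

[2] J. HaoChen, C. Wei, A. Gaidon, T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. NeurIPS, 2021.

[3] J. Ryu et al. Operator SVD with neural networks via nested low-rank approximation. ICML, 2024.

[4] B. Varıcı, C.-P. Tsai, R. Ray, N. Boffi, P. Ravikumar. Eigenfunction extraction for ordered representation learning. arXiv:2510.24672.

[5] G. Roeder, L. Metz, D. Kingma. On linear identifiability of learned representations. ICML, 2021.

[6] B. Nielsen, E. Marconato, L. Gresele, A. Dittadi, S. Buchholz. Logit distance bounds representational similarity. arXiv:2602.15438.

[7] H. Sprekeler, T. Zito, L. Wiskott. An extension of slow feature analysis for nonlinear blind source separation. JMLR, 2014.

[8] A. Hyvärinen, H. Morioka. Nonlinear ICA of temporally dependent stationary sources. AISTATS, 2017.

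[9] H. Hälvä et al. Disentangling identifiable features from noisy data with structured nonlinear ICA. NeurIPS, 2021.

[10] A. Schell, H. Oberhauser. Nonlinear independent component analysis for discrete-time and continuous-time signals. Ann. Statist., 2023.

[11] D. Klindt, Y. LeCun, R. Balestriero. When does LeJEPA learn a world model? arXiv:2605.26379.

[12] S. Matthes, Z. Han, H. Shen. Towards a unified framework of contrastive learning for disentangled representations. NeurIPS, 2023.

[13] F. Locatello et al. Weakly-supervised disentanglement without compromises. ICML, 2020.

[14] F. Träuble et al. On disentangled representations learned from correlated data. ICML, 2021.

[15] P. Anderson. Absence of diffusion in certain random lattices. Phys. Rev., 1958.

[16] M. Aizenman, S. Molchanov. Localization at large disorder and at extreme energies: an elementary derivation. Comm. Math. Phys., 1993.

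[17] M. Aizenman, S. Warzel. Localization bounds for multiparticle systems. Comm. Math. Phys., 2009.

[18] V. Chulaevsky, Y. Suhov. Multi-particle Anderson localisation: induction on the number of particles. Math. Phys. Anal. Geom., 2009.

[19] A. Elgart, A. Klein. Localization in the random XXZ quantum spin chain. Forum Math. Sigma, 2024.

[20] M. Aizenman, A. Elgart, S. Naboko, J. Schenker, G. Stolz. Moment analysis for localization in random Schrödinger operators. Invent. Math., 2006.

[21] B. Simon, T. Wolff. Singular continuous spectrum under rank one perturbations and localization for random Hamiltonians. Comm. Pure Appl. Math., 1986.

[22] R. Minlos. Invariant subspaces of the stochastic Ising high temperature dynamics. Markov Process. Related Fields, 1996.

[23] S. Albeverio, R. Minlos, E. Scacciatelli, E. Zhizhina. Spectral analysis of the disordered stochastic 1-D Ising model. Comm. Math. Phys., 1999.

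[24] H.-O. Georgii. *Gibbs Measures and Phase Transitions*, Chapter 8. De Gruyter, 1988.

[25] H. Föllmer. A covariance estimate for Gibbs measures. J. Funct. Anal., 1982.

[26] L. Wu. Poincaré and transportation inequalities for Gibbs measures under the Dobrushin uniqueness condition. Ann. Probab., 2006.

[27] R. Glauber. Time-dependent statistics of the Ising model. J. Math. Phys., 1963.

[28] T. Liggett. *Interacting Particle Systems*. Springer, 1985.

## Appendix A: Proofs

### A.1 Notation and Standard Estimates

Fix $N\ge1$ and $0<E<(N+1)a$. Constants $C,c>0$ depend only on $q,p,\Delta,a,b,\rho,N,E$ and may change between lines. We take $\varepsilon$ small in terms of these parameters.

For $\ell\ge1$, at most $C^\ell$ sets of size at most $N+1$ lie within distance $\ell$ of a given set of size at most $N+1$. We absorb such counts using $C^\ell\varepsilon^{c\ell}\le\varepsilon^{c\ell/2}$. Functions may be complex. We write $d_+=\max(1,d)$, and $\mathbb E_B$ for expectation over $(\omega_i)_{i\in B}$.

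**Marginal systems.** For $V\subseteq[n]$, let $\mu_V$ be the law of $z_V$, let $\mathcal F_V$ be the functions of $z_V$, and let $P_V$ be conditional expectation onto $\mathcal F_V$. Set
$$\gamma_{l,y}=\mu(z_l=y\mid z_{-l}),\qquad \gamma^V_{l,y}=P_V\gamma_{l,y},\qquad D_{l,y}f(z)=f(z)-f(z^{l\to y}),$$
where $z^{l\to y}$ is $z$ with $z_l$ replaced by $y$. On $\mathcal F_V$ define
$$Q_l^V=P_VQ_l=\sum_y\gamma^V_{l,y}D_{l,y},\qquad H_V=P_VH=\sum_{l\in V}\omega_lQ_l^V,\qquad R_V(\zeta)=(H_V-\zeta)^{-1}.$$
The operator $H_V$ is self-adjoint and depends only on the rates in $V$.

**Dobrushin estimates.** Let $\nu$ be a positive law on a finite product. Suppose that changing $z_j$ changes the conditional law of $z_i$ by at most $M_{ij}$ in total variation, where $M$ is symmetric with row sums at most $1/2$. Put $\Gamma=\sum_{t\ge0}M^t$. We use three published facts.

- If the conditional laws of $\nu'$ and $\nu$ at each site $i$ differ by at most $h_i$, then $|\nu f-\nu'f|\le\sum_{j,i}\delta_j(f)\Gamma_{ji}h_i$ [24].
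- We have $|\operatorname{Cov}_\nu(f,f')|\le\sum_{j,l}\delta_j(f)\Gamma_{jl}\delta_l(f')$ [24, 25].
- We have $\operatorname{Var}_\nu f\le2\sum_i\nu(\operatorname{Var}(f\mid z_{-i}))$ [26].

Apply these to $\mu(\cdot\mid z_V)$, with $M_{ij}=q\varepsilon$ for neighbors. For $\kappa=2q\Delta\varepsilon$, they give
$$\delta_i(P_Vf)\le\sum_j\kappa^{d(i,j)}\delta_j(f),\qquad |\operatorname{Cov}(f,f'\mid z_V)|\le2\sum_{j,l\notin V}\kappa^{d(j,l)}\delta_j(f)\delta_l(f'), \tag{3}$$
and $H_V\ge a/2$ on mean-zero functions. In particular,
$$|\gamma^V_{l,y}-\pi_l(y)|\le\varepsilon,\qquad\delta_i(\gamma^V_{l,y})\le\kappa^{d_+(i,l)}. \tag{4}$$

The single-site conditional probabilities of $\mu_V$ are $\gamma^{V\setminus l}_{l,y}\ge p/2$. By (4) and the chain rule, disjoint sets $B,B'$ satisfy
$$\Big|\log\frac{\mu_{B\cup B'}}{\mu_B\otimes\mu_{B'}}\Big|\le C|B||B'|\kappa^{d(B,B')}. \tag{5}$$

The lower bound $p/2$ also gives $Q_i^V\ge c(I-P_{V\setminus i})$. By (4), the variance inequality applies to the conditional laws of $\mu_V$. Hence, for $B\subseteq V$,
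$$\sum_{i\in B}Q_i^V\ge c\,(I-P_{V\setminus B})\quad\text{on }\mathcal F_V. \tag{6}$$
This sum annihilates $\mathcal F_{V\setminus B}$. It therefore has an inverse of norm at most $C$ on $\mathcal K_B=\mathcal F_V\ominus\mathcal F_{V\setminus B}$.

**Mixed differences.** For $\xi,\xi'\in[q]^A$, let $\nabla_A^{\xi,\xi'}$ be the product over $i\in A$ of the operators $f\mapsto f(z^{i\to\xi_i})-f(z^{i\to\xi_i'})$. Define
$$\delta_A(f)=\max_{\xi,\xi'}\|\nabla_A^{\xi,\xi'}f\|_\infty,\qquad\bar\delta_A(f)=\max_{\xi,\xi'}|\mu(\nabla_A^{\xi,\xi'}f)|.$$
Thus $\delta_{\{i\}}=\delta_i$ and $\delta_\emptyset=\|\cdot\|_\infty$. Also set
$$Z_i(f)=\sum_{A\ni i,\ |A|\le N+1}\delta_A(f),\qquad Y_i(f)=\sum_{A\ni i,\ |A|\le N}\bar\delta_A(f),\qquad [f]=\sum_{1\le|A|\le N+1}\delta_A(f).$$

A function differs from its mean by at most the sum of its single-site oscillations. Hence $\delta_A\le\bar\delta_A+\sum_{j\notin A}\delta_{A\cup j}$. Iterating gives
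$$Z_i(f)\le CY_i(f)+C\sum_{A\ni i,\ |A|=N+1}\delta_A(f),\qquad [f]\le C\sum_{1\le|A|\le N}\bar\delta_A(f)+C\sum_{|A|=N+1}\delta_A(f). \tag{7}$$

**Probes.** For $1\le|A|\le N$, let $\mathcal B_A$ consist of the functions
$$\beta(z)=\frac{\prod_{i\in A}(\mathbf 1\{z_i=\xi_i\}-\mathbf 1\{z_i=\xi_i'\})}{\mu(z_A\mid z_{-A})}.$$
Then $\mu(\beta f)=\mu(\nabla_A^{\xi,\xi'}f)$. In particular, $\mu(\beta)=0$ and $Q_i\beta=\beta$ for $i\in A$.

By the Markov property, $\beta$ depends only on $A$ and its neighbors. Its denominator is within $C\varepsilon$ of $\pi_A=\prod_{i\in A}\pi_i$. So $\|\beta\|_\infty\le C$, and $\delta_j(\beta)\le C\varepsilon$ for $j\notin A$. Consequently,
$$\delta_j(P_V\beta)\le C\kappa^{d(j,A)},\qquad\|(H-\omega(A))\beta\|\le C\varepsilon. \tag{8}$$

### A.2 Deterministic Estimates

**Lemma A.1.** Suppose $\psi\in\mathcal F_V$, $(H_V-\zeta)\psi=\alpha$ and $\operatorname{Re}\zeta\le E$. Then
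$$Z_i(\psi)\le CY_i(\psi)+CZ_i(\alpha)+\sum_l(C\varepsilon)^{d_+(i,l)}Z_l(\psi). \tag{9}$$
The term $CY_i(\psi)$ can be omitted if $\operatorname{Re}\zeta\le a/2$. If $\alpha=0$, then also
$$\sum_{|A|=N+1}\delta_A(\psi)\le C\varepsilon\sum_{1\le|A|\le N}\bar\delta_A(\psi). \tag{10}$$

*Proof.* Put $h(U,l)=\max_{j\in U}d_+(j,l)$, with $h(\emptyset,l)=1$. For $1\le|A|\le N+1$, let
$$\mathcal E_A(\psi)=\sum_l\sum_{U\subseteq A}\kappa^{h(U,l)}\,\delta_{(A\setminus U)\cup l}(\psi),$$
keeping only the terms for which $A'=(A\setminus U)\cup l$ has at most $N+1$ elements.

Given $A'$, $l\in A'$ and the value $h$, there are at most $C^h$ choices of $(A,U)$. If $i\in A$, then either $i\in A'$, or $i\in U$ and $h\ge d_+(i,l)$. Therefore
$$\sum_{A\ni i}\mathcal E_A(\psi)\le\sum_l(C\varepsilon)^{d_+(i,l)}Z_l(\psi),\qquad\sum_A\mathcal E_A(\psi)\le C\varepsilon[\psi]. \tag{11}$$

Take $A\subseteq V$, since otherwise $\delta_A(\psi)=0$. Choose $\xi,\xi',z$ at which $\Psi=\nabla^{\xi,\xi'}_A\psi$ attains modulus $\delta_A(\psi)$. After multiplying the equation by a phase, we may assume $\Psi(z)=\delta_A(\psi)$.

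Apply $\nabla_A^{\xi,\xi'}$ to the equation. The discrete Leibniz rule expands $\nabla_A(\gamma F)$ into terms indexed by $U\subseteq A$, each bounded by $\delta_U(\gamma)\delta_{A\setminus U}(F)$. We have $\delta_W(D_{l,y}\psi)\le\delta_{W\cup l}(\psi)$ for every $W$. By (4), we also have $\delta_U(\gamma^V_{l,y}-\pi_l(y))\le C\kappa^{h(U,l)}$. There are two cases.

- For $l\in A$, the constant part $\pi_l(y)$ of $\gamma^V_{l,y}$ contributes exactly $\omega_l\Psi(z)$.
- For $l\in V\setminus A$, the terms with $U=\emptyset$ are nonnegative multiples of $\Psi(z)-\Psi(z^{l\to y})$. Their real parts are nonnegative.

All other terms together are bounded by $C\mathcal E_A(\psi)$. Taking real parts gives
$$(\omega(A)-\operatorname{Re}\zeta)\,\delta_A(\psi)\le\delta_A(\alpha)+C\mathcal E_A(\psi). \tag{12}$$
For $|A|=N+1$, the coefficient on the left is at least $(N+1)a-E$. Now (7) and (11) imply (9) and (10). If $\operatorname{Re}\zeta\le a/2$, the coefficient is at least $a/2$ for every nonempty $A$, and we sum (12) directly. ∎

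**Lemma A.2.** For all rates in $[a,b]$, the operator $H$ has at most $K_N$ eigenvalues in $[0,E]$, counted with multiplicity.

*Proof.* Fix $E'$ with $\max(N,E/a)<E'<N+1$. Let $G_0=\sum_{l,y}\pi_l(y)D_{l,y}$, let $G_1=\sum_lQ_l$, and let $G_t=(1-t)G_0+tG_1$. Suppose $G_tf=\lambda f$ with $0\le t\le1$, $f\ne0$ and $\operatorname{Re}\lambda=E'$.

The proof of (12) uses only (4) and nonnegativity of the jump rates, so it applies to $G_t$ with $\omega_l=1$. It gives $\sum_{|A|=N+1}\delta_A(f)\le C\varepsilon[f]$.

Let $\pi=\bigotimes_i\pi_i$. For $1\le|A|\le N$, we have $\pi(\nabla_AG_0f)=|A|\,\pi(\nabla_Af)$. Hence
$$\big|\lambda-|A|\big|\,|\pi(\nabla_Af)|\le\delta_A((G_t-G_0)f)\le C\mathcal E_A(f).$$
Inequality (7) remains valid when $\pi$-averages replace $\mu$-averages. With (11), it yields $[f]\le C\varepsilon[f]$. So $f$ is constant and $\lambda=0$, a contradiction.

No eigenvalue of $G_t$ therefore crosses the line $\operatorname{Re}\lambda=E'$. Thus $G_1$, like $G_0$, has $K_N$ eigenvalues below $E'$. The claim follows from $H\ge aG_1$. ∎

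### A.3 Averaging over the Rates

**Lemma A.3.** Let $\operatorname{Im}\zeta>0$ and $i\in B\subseteq V$. Suppose $v\in\mathcal K_{\{i\}}$ and $w\in\mathcal K_B$ do not depend on the rates in $B$. Then
$$\mathbb E_{\{i\}}\operatorname{Im}\langle v,R_V(\zeta)v\rangle\le C\|v\|^2,\qquad\mathbb E_B|\langle v,R_V(\zeta)w\rangle|^{1/2}\le C|B|(\|v\|\|w\|)^{1/2}.$$

*Proof.* First let $B=\{i\}$ or $B=\{i,j\}$. Put $J=\sum_{l\in B}Q_l^V$ and $t=\omega_i$. Fix the rates outside $B$, and in the second case also fix $\omega_j-\omega_i$. Then $H_V=L+tJ$ for a fixed self-adjoint $L$.

For $0\ne v'\in\mathcal K_B$ and $\operatorname{Im}t\le0$, set $u=(L+tJ-\zeta)^{-1}v'$ and $F(t)=\langle v',u\rangle$, with the inner product linear in its second argument. This function is analytic, and
$$\operatorname{Im}F(t)=|\operatorname{Im}t|\langle u,Ju\rangle+\operatorname{Im}\zeta\,\|u\|^2>0.$$
At $t=-\mathrm i$, (6) gives $|F|^2\le C\|v'\|^2\langle u,Ju\rangle\le C\|v'\|^2|F|$. Hence $|F(-\mathrm i)|\le C\|v'\|^2$.

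A nonnegative harmonic function dominates the Poisson integral of its boundary values. Apply this to $\operatorname{Im}F$ and to $\operatorname{Re}\sqrt{F/\mathrm i}\ge\sqrt{|F|/2}$. We obtain
$$\int_a^b\operatorname{Im}F\,dt\le C\|v'\|^2,\qquad\int_a^b|F|^{1/2}dt\le C\|v'\|.$$
The density bound and polarization, applied to unit vectors, prove the lemma for $|B|\le2$.

For general $B$, use (6) to write $w=\sum_{j\in B}Q_j^Vw'$ with $\|w'\|\le C\|w\|$. Apply the case $\{i,j\}$ to each summand. ∎

**Removing a set of factors.** Fix $T$ with $1\le|T|\le N$ and $\beta\in\mathcal B_T$. Put $\psi_V=R_V(\zeta)P_V\beta$, which has mean zero. For $B\subseteq V$, define
$$w_{V,B}=P_V\beta-(H_V-\zeta)\psi_{V\setminus B}=(P_V-P_{V\setminus B})(\beta-H\psi_{V\setminus B}).$$
This vector lies in $\mathcal K_B$ and does not depend on the rates in $B$.

For any $f$, we have $\|(P_V-P_{V\setminus B})f\|_\infty\le\sum_{j\in B}\delta_j(P_Vf)$. Apply this to $\beta$ and to each $\gamma_{l,y}$. By (4) and (8),
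$$\|w_{V,B}\|\le C|B|\Big(\kappa^{d(B,T)}+\sum_{l\notin B}\kappa^{d(l,B)}\delta_l(\psi_{V\setminus B})\Big). \tag{13}$$

Now $\psi_V=\psi_{V\setminus B}+R_V(\zeta)w_{V,B}$. If $\beta'\in\mathcal B_A$ and $A$ meets $B$, then $\mu(\beta'\psi_{V\setminus B})=0$. Lemma A.3 with $v=P_V\beta'$ gives
$$\mathbb E_B|\mu(\beta'\psi_V)|^{1/2}\le C|B|\,\|w_{V,B}\|^{1/2}. \tag{14}$$

### A.4 Decay of the Resolvent

**Proposition A.4.** Let $1\le|T|\le N$, $\beta\in\mathcal B_T$, $\operatorname{Re}\zeta\le E$ and $\operatorname{Im}\zeta>0$. For every $V$ and $i$,
$$\mathbb E\big[Z_i(R_V(\zeta)P_V\beta)^{1/4}\big]\le C\varepsilon^{c\,d(i,T)}.$$

*Proof.* Let $\Phi_i=\max_V\mathbb E[Z_i(\psi_V)^{1/4}]$, which is finite because $\operatorname{Im}\zeta>0$. Write $h(A)=\max_{j\in A}d(j,T)$. By (8), $\delta_A(P_V\beta)\le C\kappa^{h(A)}$ for $1\le|A|\le N+1$. Therefore
$$Z_i(P_V\beta)\le C(C\varepsilon)^{d(i,T)}. \tag{15}$$

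**Step 1: the base case.** If $\operatorname{Re}\zeta\le a/2$, Lemma A.1 gives
$$\Phi_i\le C\varepsilon^{c\,d(i,T)}+C\sum_l\varepsilon^{c\,d_+(i,l)}\Phi_l. \tag{16}$$
Put $\theta=\varepsilon^{c/2}$ and $M=\max_i\theta^{-d(i,T)}\Phi_i$. The triangle inequality turns (16) into $M\le C+C\theta M$. Hence $M\le C$.

We now raise the bound on $\operatorname{Re}\zeta$ in finitely many steps. Let $E'\le E$, and assume the proposition for $\operatorname{Re}\zeta\le E'-a/2$, with exponent $c_1\le1$. Fix $\zeta$ with $\operatorname{Re}\zeta\le E'$.

By (9), we must estimate $\bar\delta_A(\psi_V)$ for $i\in A\subseteq V$ and $|A|\le N$. Define
$$\sigma(A)=\min\{\operatorname{diam}A,\ h(A)\}.$$
At most $C^{\sigma+1}$ such sets have $\sigma(A)=\sigma$. Each of them satisfies
$$d(i,T)\le\sigma(A)+d(A,T). \tag{17}$$

**Step 2: sets with $\sigma(A)<10N$.** There are at most $C$ such sets. Use (13) and (14) with $B=\{i\}$, together with Jensen's inequality:
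$$\mathbb E[\bar\delta_A(\psi_V)^{1/4}]\le C\kappa^{d(i,T)/4}+C\sum_{l\ne i}\kappa^{d(i,l)/4}\Phi_l. \tag{18}$$

**Step 3: splitting the other sets.** Suppose $\sigma(A)\ge10N$, and put $\ell=\lfloor\sigma(A)/(10N)\rfloor$. Link two points of $A$ when their distance is at most $3\ell$. Let $A_1$ be the component of a point farthest from $T$, and let $A_2=A\setminus A_1$. Since $\operatorname{diam}A_1\le3N\ell$,
$$A_2\ne\emptyset,\qquad d(A_1,A_2)>3\ell,\qquad d(A_1,T)\ge7\ell.$$

By the Markov property, each $\beta'\in\mathcal B_A$ is a product $\beta_1\beta_2$ with $\beta_t\in\mathcal B_{A_t}$. Fix $\beta'$, and set
$$\Lambda_t=\{j\in V:d(j,A_t)\le\ell\},\qquad\Lambda=\Lambda_1\cup\Lambda_2,\qquad\alpha_t=P_{\Lambda_t}\beta_t.$$
Apply (5) to the full $\ell$-neighborhoods of $A_1$ and $A_2$ in $[n]$. It shows that $\mu_\Lambda$ and $\tilde\mu=\mu_{\Lambda_1}\otimes\mu_{\Lambda_2}$ agree within a factor of two. Together with (4), it also gives
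$$\|P_\Lambda\beta'-\alpha_1\alpha_2\|_\infty\le C^\ell\kappa^\ell,\qquad\|\gamma^\Lambda_{l,y}-\gamma_{l,y}^{\Lambda_t}\|_\infty\le C^\ell\kappa^\ell\quad(l\in\Lambda_t). \tag{19}$$

On $L^2(\tilde\mu)$, whose norm we write as $\|\cdot\|_\sim$, define
$$\tilde H=H_{\Lambda_1}\otimes I+I\otimes H_{\Lambda_2},\qquad\eta=\varepsilon^{c_1\ell/6},\qquad u=(\tilde H-\zeta-\mathrm i\eta)^{-1}(\alpha_1\alpha_2).$$
The function $u$ depends only on the rates in $\Lambda$, and $\|u\|_\sim\le C/\eta$. Also $\|D_{l,y}u\|_\sim\le C\|u\|_\sim$, because single-site conditional probabilities are at least $p/2$.

Let $\nu_2$ be the spectral measure of $\alpha_2$ for $H_{\Lambda_2}$. It has mass at most $C$ and is independent of the rates in $\Lambda_1$. It is supported in $[a/2,\infty)$ because $\alpha_2$ has mean zero. With $u_\lambda=R_{\Lambda_1}(\zeta+\mathrm i\eta-\lambda)\alpha_1$,
$$\|u\|_\sim^2=\int\|u_\lambda\|^2d\nu_2(\lambda),\qquad\|D_{l,y}u\|_\sim^2=\int\|D_{l,y}u_\lambda\|^2d\nu_2(\lambda)\quad(l\in\Lambda_1).$$

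For the first integrand, use $\eta\|u_\lambda\|^2\le\operatorname{Im}\langle\alpha_1,u_\lambda\rangle$ and Lemma A.3. For the second, use
$$\|D_{l,y}u_\lambda\|^2\le(C/\eta)^{7/4}Z_l(u_\lambda)^{1/4}$$
and the induction hypothesis, which applies since $\operatorname{Re}\zeta-\lambda\le E'-a/2$. The same argument works with the clusters exchanged. Thus
$$\mathbb E\,\eta^2\|u\|_\sim^2\le C\eta,\qquad\mathbb E\|D_{l,y}u\|^2_\sim\le C\eta^{-2}\varepsilon^{c_1d(l,A)}\quad(l\in\Lambda). \tag{20}$$

**Step 4: testing the equation against $u$.** Write $\psi=\psi_V$. Since $u\in\mathcal F_V$ and $H$ is real and symmetric, $\mu(\psi\,(H-\zeta)u)=\mu(u\beta)$. Therefore
$$\mu(\beta'\psi)=\mu\big((\beta'-\alpha_1\alpha_2)\psi\big)-\mathrm i\eta\,\mu(u\psi)+\mu\big(\psi\,(\tilde Hu-Hu)\big)+\mu(u\beta). \tag{21}$$

Put $W(f)=\sum_j\kappa^{\max(d(j,A)-\ell,\,0)}\delta_j(f)$. If $v\in\mathcal F_\Lambda$ and $\mu(f)=0$, the first part of (3) gives
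$$|\mu(vf)|\le\|v\|\sum_{j\in\Lambda}\delta_j(P_\Lambda f)\le C^\ell\|v\|_\sim W(f). \tag{22}$$
Outside $\Lambda$, the function $\psi$ depends only on factors at distance greater than $\ell$ from $A$. The second part of (3) therefore gives
$$|\operatorname{Cov}(\beta',\psi\mid z_\Lambda)|\le C\kappa^\ell W(\psi),\qquad|\operatorname{Cov}(\gamma_{l,y},\psi\mid z_\Lambda)|\le C\kappa^{\ell-d(l,A)}W(\psi)\quad(l\in\Lambda). \tag{23}$$

In the first term of (21), add and subtract $P_\Lambda\beta'$. In the third, expand
$$\tilde Hu-Hu=\sum_{t=1,2}\sum_{l\in\Lambda_t}\omega_l\sum_y(\gamma^{\Lambda_t}_{l,y}-\gamma_{l,y})D_{l,y}u,$$
and add and subtract $\gamma^\Lambda_{l,y}$. By (19), (22) and (23), the first three terms of (21) total at most $\Xi\,W(\psi)$ in modulus, where
$$\Xi=C^\ell\Big(\kappa^\ell/\eta+\eta\|u\|_\sim+\sum_{l\in\Lambda}\sum_y\kappa^{\ell-d(l,A)}\|D_{l,y}u\|_\sim\Big).$$
This quantity depends only on the rates in $\Lambda$. By (20),
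$$\mathbb E\,\Xi^2\le C^\ell(\eta+\eta^{-2}\varepsilon^{c_1\ell})\le C^\ell\eta. \tag{24}$$

We bound the last term of (21) in two ways. First, $u$ has zero $\mu_{\Lambda_1}$-mean for each value of $z_{\Lambda_2}$. The set $\Lambda_1$ is at distance greater than $\ell$ from $\Lambda_2$ and from the factors on which $\beta$ depends. Hence (5) gives $|\mu(u\beta)|\le C^\ell\kappa^\ell/\eta$. Second, (22) gives $|\mu(u\beta)|\le C^\ell\kappa^{\max(d(A,T)-\ell,\,0)}/\eta$.

Since $\max(\ell,t-\ell)\ge(\ell+t)/3$ and $\eta\ge\varepsilon^{\ell/6}$, these two bounds imply
$$|\mu(u\beta)|\le\varepsilon^{c(\ell+d(A,T))}. \tag{25}$$

**Step 5: the exceptional event.** On the event $\{\Xi\le\eta^{1/4}\}$,
$$|\mu(\beta'\psi_V)|\le\eta^{1/4}W(\psi_V)+\varepsilon^{c(\ell+d(A,T))}.$$
By (24), the complementary event has probability at most $C^\ell\eta^{1/2}$. It depends only on the rates in $\Lambda$. Apply Cauchy–Schwarz for $\mathbb E_\Lambda$, followed by (13) and (14) with $B=\Lambda$:
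$$\mathbb E\big[|\mu(\beta'\psi_V)|^{1/4};\ \Xi>\eta^{1/4}\big]\le C^\ell\eta^{1/4}\,\mathbb E\Big[\big(\kappa^{\max(d(A,T)-\ell,\,0)}+W(\psi_{V\setminus\Lambda})\big)^{1/4}\Big].$$

Add the two contributions and sum over the boundedly many $\beta'\in\mathcal B_A$. We use subadditivity of $t^{1/4}$, the inequality $\ell+\max(t-\ell,0)\ge(\ell+t)/2$, and $\ell\ge\sigma(A)/(20N)$. The result is
$$\mathbb E[\bar\delta_A(\psi_V)^{1/4}]\le\varepsilon^{c(\sigma(A)+d(A,T))}+\sum_j\varepsilon^{c(\sigma(A)+d(j,A))}\Phi_j. \tag{26}$$

**Step 6: closing the induction.** Raise (9) to the power $1/4$, take expectations, and insert (15), (18) and (26). Choose one exponent $c$ valid in all the resulting terms. Put $\theta=\varepsilon^{c/2}$ and $M=\max_i\theta^{-d(i,T)}\Phi_i$.

By (17), $d(i,T)\le\sigma(A)+d(j,A)+d(j,T)$ for every $j$. Also $\sum_j\theta^{d(j,A)}\le C$. Maximizing over $V$ and $i$, we obtain
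$$M\le C+C\theta M+C(1+M)\sum_{\sigma\ge10N}C^\sigma\theta^\sigma\le C+M/2.$$
Hence $M\le C$, which completes the induction. ∎

### A.5 From Resolvents to Features

Let $d_{\rm H}$ denote the Hausdorff distance between sets of factors.

**Lemma A.5.** For distinct nonempty sets $A,T$ of size at most $N$,
$$\mathbb E\sum_{m:\lambda_m\le E}\bar\delta_A(f_m)^2\,\bar\delta_T(f_m)^2\le C\min\{\varepsilon,\ \varepsilon^{c\,d_{\rm H}(A,T)}\}.$$

*Proof.* Fix $\beta'\in\mathcal B_A$ and $\beta\in\mathcal B_T$. It suffices to bound the expectation of
$$X=\sum_{\lambda_m\le E}\langle\beta',f_m\rangle^2\langle\beta,f_m\rangle^2.$$

Bessel's inequality gives $X\le C$. Write $\omega(A)-\omega(T)=(\omega(A)-\lambda_m)+(\lambda_m-\omega(T))$ in each summand. Then (8) gives $(\omega(A)-\omega(T))^2X\le C\varepsilon^2$. Since $\omega(A)-\omega(T)$ has density at most $\rho$,
$$\mathbb EX\le C\int_{\mathbb R}\min(1,\varepsilon^2/t^2)\,dt\le C\varepsilon.$$

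For the other bound, we may assume by symmetry that some $i\in A$ has $d(i,T)=d_{\rm H}(A,T)$. Let $F(\lambda)$ be the norm of $w_{[n],\{i\}}$ at the real energy $\zeta=\lambda$. Set $F=\infty$ on the finite spectrum of $H_{[n]\setminus i}$. The function $F$ does not depend on $\omega_i$. By (13), Proposition A.4 and Fatou's lemma,
$$\mathbb E\int_0^EF(\lambda)^{1/4}d\lambda\le C\varepsilon^{c\,d(i,T)}.$$

Pairing the definition of $w_{[n],\{i\}}$ with $f_m$ at $\zeta=\lambda_m$ gives $|\langle\beta,f_m\rangle|\le F(\lambda_m)$. Since also $|\langle\beta,f_m\rangle|\le C$,
$$X\le C\int_{[0,E]}F^{1/4}\,d\nu,$$
where $\nu$ is the spectral measure of $\beta'$ for $H$. By the first bound in Lemma A.3 and Stieltjes inversion, $\mathbb E_{\{i\}}\nu$ has Lebesgue density at most $C$. Averaging first over $\omega_i$ proves the claim. ∎

For a random sequence $X=(X_m)$, define the seminorm
$$\|X\|_A^2=\mathbb E\sum_{\lambda_m\le E}\bar\delta_A(f_m)^2X_m^2.$$
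Bessel's inequality gives $\|1\|_A\le C$. At most $C^t$ sets $T$ of size at most $N$ have $d_{\rm H}(A,T)=t\ge1$. Hence Lemma A.5 implies
$$\sum_{T\ne A,\ 1\le|T|\le N}\|\bar\delta_T(f_m)\|_A\le C\sqrt\varepsilon,\qquad\|Y_i(f_m)\|_A\le C\varepsilon^{c\,d(i,A)}. \tag{27}$$
In the first sum, we used the bound $C\varepsilon$ for $t\le\lceil4/c\rceil$ and the exponential bound for larger $t$.

### A.6 Proof of Theorem 4.1 and Corollary 4.2

*Proof of Theorem 4.1.* Take $E$ midway between $rb$ and $(N+1)a$. Note that $|A|\le r\le N$. Define
$$\beta_\chi=\chi\,\pi_A(z_A)/\mu(z_A\mid z_{-A}).$$
We have $\|\chi\|_\infty\le C$, and $\chi\pi_A$ sums to zero in each coordinate. So $\beta_\chi$ is a combination of elements of $\mathcal B_A$ with bounded coefficients. It follows that
$$\|\chi-\beta_\chi\|\le C\varepsilon,\qquad|\langle\beta_\chi,f\rangle|\le C\bar\delta_A(f),\qquad\|(H-\omega(A))\beta_\chi\|\le C\varepsilon. \tag{28}$$

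By Lemma A.2, the learned features span every eigenspace with eigenvalue at most $E$. Since $\omega(A)\le rb$, (28) shows that the component of $\chi$ outside these eigenspaces has norm at most $C\varepsilon$. This proves the first part of (2). The second part follows from (28), because $e^{-t}$ is bounded and 1-Lipschitz on $[0,\infty)$.

Now let $f$ be a nonconstant feature with eigenvalue at most $E$. Define a function of $z_A$ by
$$\varphi(\xi)=\sum_{\xi'}\pi_A(\xi')\,\mu(\nabla_A^{\xi,\xi'}f).$$
Then $\varphi\in\mathcal H_A$, $\|\varphi\|_\infty\le\bar\delta_A(f)\le C$, and $\bar\delta_A(f-\varphi)=0$.

If $T\not\subseteq A$, then $\nabla_T\varphi=0$. If $T\subsetneq A$, including $T=\emptyset$, then $\nabla_T\varphi$ has zero mean under $\pi_A$. In that case $|\mu(\nabla_T\varphi)|\le C\varepsilon$. Using $\mu(f)=0$, (7) and (10), we obtain
$$\|f-\varphi\|_\infty\le|\mu(\varphi)|+[f-\varphi]\le C\varepsilon+C\sum_{T\ne A,\ 1\le|T|\le N}\bar\delta_T(f).$$

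The constant feature has $\bar\delta_A(f_1)=0$. Therefore (27) gives $\|e_A(f_m)\|_A^2\le C\varepsilon$. Finally, by (28),
$$\langle\chi,f_m\rangle^2\le C\bar\delta_A(f_m)^2+2\langle\chi-\beta_\chi,f_m\rangle^2.$$
The last terms sum to at most $C\varepsilon^2$. So do the weights $\langle\chi,f_m\rangle^2$ with $\lambda_m>E$. Since $e_A\le1$, inequality (1) follows. ∎

*Proof of Corollary 4.2.* Let $w_m\le1$ be the squared norm of the projection of $f_m$ onto $\mathcal H_A$. Summing Theorem 4.1 over an orthonormal basis of $\mathcal H_A$ gives
$$\sum_mw_m\ge\dim\mathcal H_A-C\varepsilon^2,\qquad\mathbb E\sum_mw_me_A(f_m)^2\le C\varepsilon.$$
By Markov's inequality, with probability at least $1-C\varepsilon/\tau^2$, the features with $e_A>\tau$ have total weight below $1/2$. The remaining features then have total weight above $\dim\mathcal H_A-1$. This proves part 1.

For part 2, take $A=\{i\}$. Then $w_m=\operatorname{corr}(f_m,z_i)^2$ for $m\ge2$, and $1-w_m\le e_A(f_m)^2$. Hence
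$$(1-\max_mw_m)\sum_mw_m\le\sum_mw_me_A(f_m)^2,$$
and we take expectations.

For part 3, we have $N=1$. Unit vectors in $\mathcal H_{\{i\}}$ and $\mathcal H_{\{j\}}$ have inner product $O(\varepsilon)$ when $i\ne j$. So no feature is within $1/4$ of both spaces. Summing part 1 over $i$ shows that the expected number of nonconstant features within $\tau$ of a function of one factor is at least $(1-C\varepsilon/\tau^2)\,n(q-1)$. ∎

### A.7 Proof of Theorem 5.1

Take $E=\log(1/s)$. By (9) with $\alpha=0$ and (27), the finite numbers $\Phi_i=\|Z_i(f_m)\|_A$ satisfy (16) with $T=A$. The argument following (16) gives $\Phi_i\le C\varepsilon^{c\,d(i,A)}$. After decreasing $c$,
$$\mathbb E\sum_{1\le|A|\le N}\sum_i\sum_{\lambda_m\le E}\varepsilon^{-2c\,d(i,A)}\,\bar\delta_A(f_m)^2\,\delta_i(f_m)^2\le Cn^N.$$
With probability at least $1-\tau$, every summand is therefore at most $Cn^N/\tau$.

A nonconstant feature with $\lambda_m\le E$ has mean zero and norm one. By (7) and (10),
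$$1\le[f_m]\le C\sum_{1\le|A|\le N}\bar\delta_A(f_m).$$
So some $A_m$ has $\bar\delta_{A_m}(f_m)\ge n^{-N}/C$. The summands with $A=A_m$ give the stated bound. ∎

### A.8 Proof of Theorem 5.2

We code the factors as $\pm1$. For a unit eigenfunction $f$, the quantity $\langle f,z_i\rangle^2$ is at most the largest atom of the spectral measure of $z_i$. It suffices to bound these atoms.

**Part 1.** Take $n=2$ and $\mu(z)=(1+2\varepsilon z_1z_2)/4$. Then
$$Hz_1=\omega_1(z_1-2\varepsilon z_2),\qquad Hz_2=\omega_2(z_2-2\varepsilon z_1).$$
The span of $z_1,z_2$ is invariant and carries two distinct eigenvalues. A unit eigenfunction $v_1z_1+v_2z_2$ satisfies
$$(\omega_1-\omega_2)v_1v_2=2\varepsilon(\omega_2v_2^2-\omega_1v_1^2).$$

With probability at least $c\varepsilon$, we have $|\omega_1-\omega_2|\le\varepsilon$. In that case $2av_1^2\le2bv_2^2+|v_1v_2|$, which forces $|v_2|\ge c$. Each atom of the spectral measure of $z_1$ has mass $1-(1-4\varepsilon^2)v_2^2$, and this is then at most $1-c$. Taking expectations proves the claim.

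**Part 2.** Take the zero-field Ising model on the $n$-cycle, with coupling $J$ such that $\tanh2J=2\varepsilon$. As observed by Glauber [27], the linear functions form an invariant subspace:
$$Hz_i=\omega_i(z_i-\varepsilon z_{i-1}-\varepsilon z_{i+1}).$$
When all rates equal one, the Fourier modes $\sum_je^{2\pi\mathrm itj/n}z_j$ are orthogonal eigenfunctions. Their eigenvalues are $1-2\varepsilon\cos(2\pi t/n)$, and each value occurs at most twice.

The squared projection of $z_i$ onto one mode equals an eigenvalue of the covariance matrix of $z$, divided by $n$. By (3), these covariance eigenvalues are at most $2$. Every atom therefore has mass at most $4/n$. By continuity of the spectral projections onto separated eigenvalue clusters, the bound $5/n$ holds on a neighborhood of $(1,\dots,1)$.

The discriminant of the characteristic polynomial of $H$ on the linear functions is a polynomial in $\omega$. It is not identically zero, since the Gershgorin discs are disjoint at $\omega_i=3^i$. Thus the $n$ eigenvalues on this subspace are distinct on a dense open subset of the neighborhood.

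Finally, apply Lemma A.2 with rates in $[0.9,1.1]$, $N=1$ and $E=1.5$. It shows that these $n$ eigenvalues and zero are the only eigenvalues of $H$ in $[0,1.5]$. The triCL minimizer with $k=n+1$ is therefore unique up to signs. ∎
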